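# Common Reducing Subspaces of Fixed Dimension for Arbitrarily Many Covariance Matrices: An Approximation Scheme and Its Statistical Error

Claude

*Autonomous unpublished manuscript*

SUMMARY: Wang, Zhang and Li (2019) describe the differences among $K$ covariance matrices of order $p$ through a common reducing subspace of small dimension $u$, which they fit by local search. We study global fitting when $K$ and $p$ are both large. Exact fitting is NP-hard even for $u=1$. For fixed $u$ and $\delta>0$, we give a randomized polynomial-time algorithm whose least squares residual is at most $1+\delta$ times the global minimum, plus a tolerance that can be exponentially small. It makes no assumption on the matrices. If their condition numbers are bounded, the same guarantee holds for the deviances of the common reducing subspace, covariance reducing and common space models. For Gaussian groups with bounded covariance matrices and $d$ observations each, $2\le d\le p$, sampling adds an error of order $p(\log p)^{1/2}/(dK^{1/2})$ to the residual. For $u=1$ this rate is minimax up to the logarithmic factor, whenever it is below one. The running time has very high degree, so the results concern tractability and do not supply practical software.

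KEY WORDS: Approximation scheme; Common principal components; Envelope models; Metric entropy; Minimax rate; Reducing subspace.

## 1. Introduction

This article concerns the search for a low-dimensional subspace that reduces, or nearly reduces, each of many covariance matrices. Wang, Zhang and Li (2019) built a model for brain connectivity around such a subspace. Their efficiency theory describes the maximizer of a nonconvex likelihood. They compute it by gradient descent from a sequentially chosen start, and report that random starts do much worse. The number of parameters saved grows linearly with the number of groups $K$, so the model is especially attractive when the groups are many sites, conditions or individual subjects. Two questions then arise. Can the best subspace be found when neither $K$ nor $p$ is small? And how many groups are needed when each has fewer observations than variables?

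We address both questions for a fixed subspace dimension $u$. First, we prove a geometric fact about arbitrary symmetric matrices. A nearly reducing subspace compresses them to a list of $u\times u$ matrices. Up to a change of basis, and to an error that is a fixed fraction of the lack of fit, only polynomially many such lists exist. The bound depends on neither the number nor the size of the matrices. Second, we turn this fact into a polynomial-time approximation scheme. It covers least squares for all inputs, and three standard likelihoods under bounded condition numbers. It needs no eigenvalue gap, starting value or correctly specified model. Third, we obtain an oracle inequality for Gaussian groups with bounded covariance matrices and as few as two observations each. Finally, for the problem of finding one common eigenvector, we show that no estimator improves on its rate by more than $(\log p)^{1/2}$.

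Several kinds of algorithms precede ours. The envelope algorithms of Cook and Zhang (2016) and Cook, Forzani and Su (2016) are justified by asymptotics with $p$ fixed and a correct model. Maehara and Murota (2011) find approximate reducing subspaces from matrices that nearly commute with the data. The Cheeger inequality of Hastings (2007) gives a worst-case bound for this type of method, but it loses a square root and does not prescribe the dimension. He and Kressner (2024) diagonalize nearly commuting matrices, with a loss polynomial in $p$. Convex relaxations are studied by Ayral et al. (2026) for a single matrix, and by Tang et al. (2026), whose exactness result uses a spectral gap. We know of no earlier polynomial-time method that approximates the minimum residual for arbitrarily many matrices within a factor free of $p$ and $K$, even when $u=1$.

Our proofs borrow from another family of methods. Gaussian guesses that succeed with inverse polynomial probability were used by Khot and Naor (2008), and in tensor decomposition by Ma, Shi and Steurer (2016). Brandão and Harrow (2015) used small nets to approximate operator norms additively. In our problem, an argument of this kind gives an error proportional to the size of the matrices, which may be far larger than the minimum residual. The new ingredient is a counting bound that holds at every scale. It lets us repeat the guess at finer and finer scales while keeping the number of candidates polynomial.

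## 2. Model

### 2.1 *Preparations*

Throughout, $1\le u<p$, and $C,c$ denote positive absolute constants. The Frobenius and spectral norms are $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$. For tuples of matrices we write $\langle\Lambda,\Lambda'\rangle=\sum_k{\rm tr}(\Lambda_k^{\rm T}\Lambda_k')$, with norm $\|\Lambda\|$. A tuple is multiplied by a matrix term by term. Let $\mathbb S_u^m$ be the space of $m$-tuples of symmetric $u\times u$ matrices. The symbol $\Gamma$ denotes a $p\times u$ matrix with orthonormal columns, and $P=\Gamma\Gamma^{\rm T}$, $Q=I-P$.

Let $A=(A_1,\dots,A_m)\in\mathbb S_p^m$. The *profile* and the *residual* of $\Gamma$ are
$$\Lambda(\Gamma)=\Gamma^{\rm T}A\Gamma\in\mathbb S_u^m,\qquad R(\Gamma)=\sum_{k=1}^m\|QA_kP\|_F^2 .$$
The residual vanishes exactly when ${\rm span}(\Gamma)$ reduces every $A_k$. In general, $2R(\Gamma)$ is the squared distance from $A$ to the tuples that this subspace reduces. For any $\Lambda\in\mathbb S_u^m$,
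$$q(\Gamma,\Lambda):=\|A\Gamma-\Gamma\Lambda\|^2=R(\Gamma)+\|\Lambda(\Gamma)-\Lambda\|^2. \tag{1}$$
The function $R$ is quartic in $\Gamma$, whereas $q(\cdot,\Lambda)$ is quadratic. We compare profiles up to a change of basis, by the pseudometric
$${\rm dist}(\Lambda,\Lambda')=\min_{O^{\rm T}O=I_u}\|\Lambda O-O\Lambda'\| .$$

### 2.2 *Fitting criteria*

Let $D_1,\dots,D_K$ be positive definite sample covariance matrices. Let $\pi_k$ be the fraction of the degrees of freedom in group $k$, and put $\bar D=\sum_k\pi_kD_k$. Per degree of freedom, the deviance of the model of Wang, Zhang and Li (2019) against the unrestricted model is
$${\rm dev}_{\rm crs}(\Gamma)=\log|\Gamma^{\rm T}\bar D^{-1}\Gamma|+\sum_k\pi_k\log|\Gamma^{\rm T}D_k\Gamma|+\log|\bar D|-\sum_k\pi_k\log|D_k| .$$
That model requires a common reducing subspace, and equal covariance matrices on its orthogonal complement. The common space model of Flury (1987) keeps only the first requirement. Its deviance is
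$${\rm dev}_{\rm cs}(\Gamma)=\sum_k\pi_k\kappa_{D_k}(\Gamma),\qquad \kappa_M(\Gamma)=\log|\Gamma^{\rm T}M\Gamma|+\log|\Gamma^{\rm T}M^{-1}\Gamma| .$$
The deviance of the covariance reducing model of Cook and Forzani (2008), at ${\rm span}(\bar D^{-1/2}\Gamma)$, is ${\rm dev}_{\rm crs}(\Gamma)$ computed from the matrices $\bar D^{-1/2}D_k\bar D^{-1/2}$.

We treat these criteria together. Call $F$ *$\beta$-regular for $A$* if it depends on $\Gamma$ only through its span and
$$F(\Gamma)={\rm tr}(\Gamma^{\rm T}W\Gamma)+\phi\{\Lambda(\Gamma)\}. \tag{2}$$
Here $W$ is any matrix, and $\phi$ is concave with a $\beta$-Lipschitz gradient on a convex set containing all profiles. We also require that $\phi$ and its gradient can be evaluated in polynomial time.

PROPOSITION 1: (a) The residual $R$ is 2-regular for $A$. (b) Suppose every $D_k$ has condition number at most $\chi$. Then each of the three deviances is 1-regular for an explicit tuple of at most $2K$ matrices, whose residual satisfies $R(\Gamma)\le2\chi^4\,{\rm dev}(\Gamma)$.

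### 2.3 *Hardness of exact fitting*

The next proposition explains why we fix both the accuracy and the dimension. Part (a) is a familiar use of the theorem of Motzkin and Straus (1965); compare Hillar and Lim (2013).

PROPOSITION 2: (a) For $u=1$, it is NP-hard to approximate $\min R$ within a factor $1+p^{-6}$. The same holds for each of the three deviances, even with $\chi\le2$. (b) If $u$ is part of the input, a polynomial-time approximation scheme for minimizing $R$ yields one for minimum graph bisection.

Khot (2006) showed that minimum bisection has no such scheme unless NP has randomized algorithms running in time $2^{n^\epsilon}$ for every $\epsilon>0$.

## 3. Estimation

### 3.1 *A randomized search over profiles*

A *quadratic step* minimizes a quadratic function of $\Gamma$, subject to $\Gamma^{\rm T}\Gamma=I_u$, within a prescribed tolerance. For fixed $u$ it takes polynomial time. Indeed, Bienstock (2016) considers quadratic programs with a fixed number of quadratic constraints, one of them strictly convex. He computes an $\epsilon$-feasible, $\epsilon$-optimal point in time polynomial in the input length and $\log(1/\epsilon)$. We add the redundant constraint $\|\Gamma\|_F^2\le u$ and orthonormalize the result. Computing ${\rm dist}^2$ is also a quadratic step, with $p$ replaced by $u$.

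The input is a criterion (2), an accuracy $\delta$, a tolerance $\zeta$ and a failure probability $\eta$, all three in $(0,1/2)$. Put $r_j=2^{-j}(4\|A\|^2+\zeta)^{1/2}$, and let $J$ be the first index with $r_J^2\le\zeta$. Set
$$L=\{72u^5\log(2pu)\}^{1/2},\qquad a_1=\frac1{256},\qquad a_2=\frac{\delta}{2000},\qquad T(a)=\Big\lceil 2e^{L^2/(2a^2)}\log\frac{J+1}{\eta}\Big\rceil .$$
Every occurrence of $\Xi$ below is a fresh standard Gaussian vector in $\mathbb S_u^m$. The initial list $\mathcal L_0$ consists of one arbitrary profile. Steps 1 and 2 are carried out for $j=0,\dots,J-1$, and are followed by Step 3.

*Step 1 (refine).* For each $\Lambda^0\in\mathcal L_j$, repeat the following $T(a_1)$ times. Minimize $q(\Gamma,\Lambda^0+a_1r_j\Xi/L)$ within $a_1r_j^2$. Retain the profile of the solution if its residual is at most $r_j^2/16$.

*Step 2 (prune).* Choose a subset $\mathcal L_{j+1}$ of the retained profiles whose members are more than $r_j/8$ apart, and which comes within $r_j/4$ of every retained profile. A greedy pass does this, using distances accurate to $r_j/16$ and the threshold $3r_j/16$.

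*Step 3 (fit).* For each $j\le J$ and each $\Lambda^0\in\mathcal L_j$, repeat the following $T(a_2)$ times. Minimize, within $\beta a_2r_j^2$,
$${\rm tr}(\Gamma^{\rm T}W\Gamma)+\big\langle\nabla\phi(\Lambda^0)+\beta a_2r_j\Xi/L,\ \Lambda(\Gamma)\big\rangle+\beta a_2\,q(\Gamma,\Lambda^0). \tag{3}$$
Return the solution $\widehat\Gamma$ with the smallest value of $F$.

We describe and analyze the search in exact arithmetic. The inequalities in its analysis have slack, so polynomially many digits suffice.

### 3.2 *Groups with few observations*

Now let the groups be independent, and let group $k$ contain $d$ independent $N(0,\Delta_k)$ observations, with $2\le d\le p$. When $d<p$ the sample covariance matrices are singular and the likelihoods are unbounded. We therefore target two population criteria. With $\bar\Delta=K^{-1}\sum_k\Delta_k$, they are
$$R_\Delta(\Gamma)=\frac1K\sum_k\|Q\Delta_kP\|_F^2,\qquad H_\Delta(\Gamma)=\frac1K\sum_k\|\Delta_k-P\Delta_kP-Q\bar\Delta Q\|_F^2 .$$
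The first measures the failure to reduce. The second is the squared error of the best approximation by the model of Wang, Zhang and Li (2019) with subspace ${\rm span}(\Gamma)$. Put
$$\rho=\frac{p}{d\sqrt K}.$$

Let $D_k'$ and $D_k''$ be the averages of $xx^{\rm T}$ over two disjoint sets of $h=\lfloor d/2\rfloor$ observations $x$ in group $k$. Write ${\rm ad}(M)=M\otimes I-I\otimes M$, and define
$$\widehat{\mathcal G}=\frac1K\sum_k{\rm ad}(D_k')\,{\rm ad}(D_k''),\qquad \widehat M=\frac1K\sum_kD_k'D_k'',\qquad \widehat D=\frac1K\sum_kD_k' .$$
We replace the noisy matrices by a synthetic tuple $\widetilde A$ of symmetric matrices. It is chosen to minimize, within $\rho$,
$$\Big\|\sum_j{\rm ad}(\widetilde A_j)^2-\widehat{\mathcal G}\Big\|_{\rm op}\quad\text{subject to}\quad\|\widetilde A\|^2\le p . \tag{4}$$
This is a semidefinite program in $\sum_j{\rm vech}(\widetilde A_j){\rm vech}(\widetilde A_j)^{\rm T}$. Factoring its solution gives at most $p(p+1)/2$ matrices.

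Let $\widetilde R$ be the residual of $\widetilde A$, and put
$$\widetilde H(\Gamma)=\widetilde R(\Gamma)+\|Q\widehat DP\|_F^2-{\rm tr}\{P(\widehat M-\widehat D^2)\} .$$
This criterion is 2-regular for the tuple $(\widetilde A,\widehat D)$. The estimators $\widehat\Gamma_R$ and $\widehat\Gamma_H$ are the outputs of the search for $\widetilde R$ and $\widetilde H$, with accuracy $\delta/4$ and $\zeta=\eta=\min(\rho,1/4)$.

## 4. Theory

We begin with the counting bound. Let $\mathcal P_u(\epsilon)=\{\Lambda(\Gamma):R(\Gamma)\le\epsilon^2\}$ be the set of profiles of nearly reducing subspaces of dimension $u$.

THEOREM 1: *For every $A\in\mathbb S_p^m$, $\epsilon>0$ and $0<\delta\le1$, the set $\mathcal P_u(\epsilon)$ is covered by at most $(2p)^{Cu^7/\delta^2}$ balls of radius $\delta\epsilon$ in the pseudometric ${\rm dist}$.*

A profile has $mu(u+1)/2$ coordinates, yet the bound involves none of $m$, $\|A\|$ and $\epsilon$. The exponent must grow with $u$, since the matrices $e_ke_k^{\rm T}$, $k\le p$, have $\binom pu$ separated profiles with zero residual. The subspaces themselves admit no such bound, as $A=0$ shows. This is why the search runs over profiles.

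THEOREM 2: *Let $F$ be $\beta$-regular for $A\in\mathbb S_p^m$. With probability at least $1-\eta$, the search in Section 3.1 returns $\widehat\Gamma$ with*
$$F(\widehat\Gamma)\le\min_\Gamma\big[F(\Gamma)+\delta\beta\{R(\Gamma)+\zeta\}\big].$$
*It always uses at most $(2p)^{Cu^7/\delta^2}(J+1)\log\{(J+1)/\eta\}$ quadratic steps.*

Proposition 1 and a rescaling of $\delta$ give the approximation scheme.

COROLLARY 1: *Fix $u$ and $\delta$. In time polynomial in the input length, $\log(1/\zeta)$ and $\log(1/\eta)$, one can find $\widehat\Gamma$ such that, with probability at least $1-\eta$,*
$$R(\widehat\Gamma)\le(1+\delta)\min_\Gamma R(\Gamma)+\zeta .$$
*If the condition numbers of the $D_k$ are bounded by a fixed $\chi$, the same holds with $R$ replaced by any of the three deviances.*

For ${\rm dev}_{\rm crs}$, Theorem 2 says more than the corollary. Its error depends only on the failure to reduce, and not on the heterogeneity left outside the subspace.

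We next account for sampling error.

THEOREM 3: *In the setting of Section 3.2, suppose that $\|\Delta_k\|_{\rm op}\le1$ for all $k$. The estimators $\widehat\Gamma_R$ and $\widehat\Gamma_H$ are computable in polynomial time for fixed $u$ and $\delta$, and*
$$\mathrm E\,R_\Delta(\widehat\Gamma_R)\le(1+\delta)\min_\Gamma R_\Delta(\Gamma)+Cu\rho\sqrt{\log p},$$
$$\mathrm E\,H_\Delta(\widehat\Gamma_H)\le\min_\Gamma\{H_\Delta(\Gamma)+\delta R_\Delta(\Gamma)\}+Cu\rho\sqrt{\log p}.$$

Neither model is assumed to hold. Suppose, however, that a common reducing subspace exists, with projection $P_*$, and is identified with margin $\gamma$, meaning that $R_\Delta(\Gamma)\ge\gamma\|P-P_*\|_F^2$ for all $\Gamma$. Then it is estimated consistently once $Kd^2\gamma^2\gg p^2\log p$. For $u=1$, the next theorem shows that this condition is needed, apart from the logarithm, whatever the computing time.

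THEOREM 4: *Let $u=1$, $2\le d\le p$ and $\min(p,K)\ge C$. For every unit vector estimator $\hat v$, there are matrices $I/4\preceq\Delta_k\preceq I$ with a common unit eigenvector $v$ such that*
$$R_\Delta(w)\ge c\min(1,\rho)\{1-(w^{\rm T}v)^2\}\ \text{ for all unit }w,\qquad \Pr(|\hat v^{\rm T}v|\le1/2)\ge1/2 .$$
*In particular, $\min R_\Delta=0$ and $\mathrm E\,R_\Delta(\hat v)\ge(3c/8)\min(1,\rho)$.*

The matrices in this lower bound vary outside the subspace, so it does not apply to $H_\Delta$. When they are equal there, weaker signals can be detected, but not by polynomials of low degree. Consider testing $\Delta_k=I$ against
$$\Delta_k=I+\theta\varepsilon_kvv^{\rm T},\qquad 0<\theta\le1/2,$$
where $v$ is uniform on the sphere and the $\varepsilon_k$ are independent random signs. This alternative satisfies the model of Wang, Zhang and Li (2019) with $u=1$.

PROPOSITION 3: (a) If $K\ge Cp$ and $\theta^2\ge C\rho/\sqrt p$, an exhaustive search test has both error probabilities at most $e^{-p}$. (b) If $\ell\le K$ and $\theta^2=o(\rho/\sqrt\ell)$, every polynomial $f$ of degree at most $\ell$ in the data satisfies $|\mathrm E_1f-\mathrm E_0f|\le o(1)\{{\rm var}_0(f)\}^{1/2}$. Here the subscripts denote the alternative and the null.

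Part (b) uses the low-degree method (Kunisky, Wein and Bandeira, 2019). Agterberg (2026) gives a related bound for shared subspaces of noisy low-rank matrices. It suggests, but does not prove, that polynomial-time methods cannot substantially improve the second bound of Theorem 3.

## SUPPLEMENTARY MATERIALS

### A1. *Proofs of Propositions 1 and 2*

*Proof of Proposition 1.* Part (a) follows from $R(\Gamma)={\rm tr}(\Gamma^{\rm T}\sum_kA_k^2\,\Gamma)-\|\Lambda(\Gamma)\|^2$.

For (b), each deviance equals $\sum_kw_k\log|\Gamma^{\rm T}M_k\Gamma|$ plus a constant, with $w_k>0$. The condition number of $\bar D$ is at most $\chi$, so that of every $M_k$ is at most $\chi^2$. Rescale so that $I\preceq M_k\preceq\chi^2I$. Take $A_k=w_k^{1/2}M_k$, and $\phi(\Lambda)=\sum_kw_k\log|\Lambda_k|$ plus a constant. This function is concave, and its gradient $(w_k\Lambda_k^{-1})_k$ is 1-Lipschitz on $\{\Lambda_k\succeq w_k^{1/2}I\}$.

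Let $\Gamma_0$ complete $\Gamma$ to an orthogonal matrix. Let $t_i$ be the canonical correlations between the two blocks under $M=M_k$. Then
$$\kappa_M=-\sum_i\log(1-t_i^2)\ge\sum_it_i^2\ge\chi^{-4}\|QMP\|_F^2 .$$
Since $\kappa_M$ is unchanged by scaling or inverting $M$, this proves the claim for ${\rm dev}_{\rm cs}$.

For the other two deviances, it remains to show that $\sum_k\pi_k\kappa_{D_k}$ and $\kappa_{\bar D}$ are each at most ${\rm dev}_{\rm crs}$. Both differences have the form $g(\bar D)-\sum_k\pi_kg(D_k)$. In the first, $g(M)=\log|\Gamma_0^{\rm T}M\Gamma_0|$. In the second, $g(M)=\log|M|-\log|\Gamma^{\rm T}M\Gamma|$, the log determinant of a Schur complement. Both functions are concave. $\square$

*Proof of Proposition 2.* For a graph on $p$ vertices with edge set $E$, put $A_{ij}=e_ie_j^{\rm T}+e_je_i^{\rm T}$ for $ij\in E$.

(a) If the graph is regular of degree $g$, then $R(v)=g-4\sum_{ij\in E}v_i^2v_j^2$. By the Motzkin–Straus theorem, $\min R=g-2+2/\omega$, where $\omega$ is the clique number. These values are at least $2p^{-2}$ apart. Finding $\omega$ is NP-hard for regular graphs, because the independent set problem is NP-hard for cubic graphs (Garey and Johnson, 1979, problem GT20).

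For the deviances, use equally weighted groups $I\pm tA_{ij}$ with $t=p^{-10}$, so that $\bar D=I$. Uniformly in $v$,
$${\rm dev}_{\rm cs}=\frac{t^2R(v)}{|E|}+O(t^3),\qquad {\rm dev}_{\rm crs}=\frac{t^2\{2|E|-g+R(v)\}}{2|E|}+O(t^3).$$
In every case, relative accuracy $p^{-6}$ determines $\omega$ for large $p$.

(b) For an arbitrary graph, take $u=p/2$ and append the matrices $p^5e_ie_i^{\rm T}$. They add $p^{10}s^2$ to the residual, where $s^2=\sum_iP_{ii}(1-P_{ii})=\sum_{i\ne j}P_{ij}^2$. For a diagonal projection, the residual is the size of the corresponding cut. Hence a nearly optimal $P$ has $s=O(p^{-4})$. Rounding its diagonal gives a diagonal projection within $\sqrt2s$ in Frobenius norm, and so of the same rank. The edge part of the residual changes by $O(p^{-2})$. $\square$

### A2. *Proof of Theorem 1*

We first cover $\mathcal P_u(\epsilon)$ at a radius that is a large multiple of $\epsilon$, and then refine the cover.

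Let $M$ and $Z$ be symmetric, and let $f$ be Lipschitz. Comparing entries in an eigenbasis of $Z$ gives
$$\|Mf(Z)-f(Z)M\|_F\le{\rm Lip}(f)\,\|MZ-ZM\|_F .$$
For symmetric tuples $B,B'$ and a matrix $V$, apply this with $M=B_k\oplus B_k'$ and $Z=\begin{pmatrix}0&V\\V^{\rm T}&0\end{pmatrix}$. The choice $f(x)=|x|$ gives an inequality of the type in Araki and Yamagami (1981):
$$\|B'Y-YB'\|^2\le2\|BV-VB'\|^2,\qquad Y=(V^{\rm T}V)^{1/2}. \tag{A1}$$
If $f$ is odd, and $V_f$ is obtained by applying $f$ to the singular values of $V$, we get
$$\|BV_f-V_fB'\|\le{\rm Lip}(f)\,\|BV-VB'\|. \tag{A2}$$

LEMMA A1: For every $j\le u$ and $\epsilon>0$, the set $\mathcal P_j(\epsilon)$ is covered by $j!(4p)^j$ balls of radius $8^jj!\,\epsilon$.

*Proof.* Put $s=2j\epsilon$. Call $\Lambda\in\mathbb S_j^m$ *indecomposable* if every nonzero proper subspace of $\mathbb R^j$ has residual greater than $s^2$ for the tuple $\Lambda$.

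Let $\Lambda,\Lambda'$ be indecomposable with ${\rm dist}(\Lambda,\Lambda')>s$. We claim that
$$\|\Lambda V-V\Lambda'\|\ge s\,j^{-3/2}\|V\|_F\qquad\text{for all }V\in\mathbb R^{j\times j}. \tag{A3}$$
Let $V\ne0$ have singular values $\sigma_1\ge\dots\ge\sigma_j$, and put $\sigma_{j+1}=0$. Some gap satisfies $\sigma_l-\sigma_{l+1}\ge j^{-3/2}\|V\|_F$. Take $f$ odd, equal to 0 on $[0,\sigma_{l+1}]$, equal to 1 on $[\sigma_l,\infty)$, and linear in between. Then $O=V_f$ is a partial isometry of rank $l\ge1$. If $l<j$, indecomposability gives
$$\|\Lambda O-O\Lambda'\|\ge\|(I-OO^{\rm T})\Lambda O\|>s .$$
If $l=j$, then $\|\Lambda O-O\Lambda'\|\ge{\rm dist}(\Lambda,\Lambda')>s$. In both cases (A2) gives (A3).

Now let $\Lambda^i=\Lambda(\Gamma_i)$, $i=1,\dots,n$, be indecomposable profiles with $R(\Gamma_i)\le\epsilon^2$ that are more than $s$ apart. Apply (A1) with $B=A$, $B'=\bigoplus_i\Lambda^i$ and $V=(\Gamma_1,\dots,\Gamma_n)$. In terms of the $j\times j$ blocks of $Y$, it reads
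$$\sum_{i,l}\|\Lambda^iY_{il}-Y_{il}\Lambda^l\|^2\le2n\epsilon^2 .$$
By (A3), $\sum_{i\ne l}\|Y_{il}\|_F^2\le nj/2$. Also $\sum_lY_{il}Y_{il}^{\rm T}=\Gamma_i^{\rm T}\Gamma_i=I_j$, so $\|Y\|_F^2=nj$ and $0\preceq Y_{ii}\preceq I$. Since $Y$ has rank at most $p$,
$$nj/2\le\sum_i\|Y_{ii}\|_F^2\le{\rm tr}\,Y\le(pnj)^{1/2}.$$
Thus $n\le4p$. So $4p$ balls of radius $s$ cover the indecomposable members of $\mathcal P_j(\epsilon)$. This settles the case $j=1$.

For any other member, a change of basis gives $\Gamma=(\Gamma',\Gamma'')$ with both parts nonempty and $\|\Gamma'^{\rm T}A\Gamma''\|\le s$. Each part has residual at most $\epsilon^2+s^2\le(3j\epsilon)^2$. The profile lies within $\sqrt2s$ of $\Lambda(\Gamma')\oplus\Lambda(\Gamma'')$. By induction, it therefore lies within
$$\sqrt2s+\sqrt2\cdot8^{j-1}(j-1)!\cdot3j\epsilon\le8^jj!\,\epsilon$$
of a direct sum of two centers of smaller dimension. The total number of centers is at most $4p+(4p)^j\sum_{l=1}^{j-1}l!(j-l)!\le j!(4p)^j$. $\square$

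LEMMA A2: For every $\Lambda^0\in\mathbb S_u^m$ and $r>0$,
$$\mathrm E\sup_\Gamma\frac{r\,|\langle\Xi,\Lambda(\Gamma)-\Lambda^0\rangle|}{q(\Gamma,\Lambda^0)+r^2}\le\frac L2 .$$

*Proof.* For $X,Y\in\mathbb R^{p\times u}$, define
$$N_k(X)=(A_kX-X\Lambda_k^0)/r,\qquad B_k(X,Y)=X^{\rm T}N_k(Y),$$
and the Euclidean norm $\|X\|_*^2=\sum_k\|N_k(X)\|_F^2+\|X\|_F^2/u$. Then
$$\Lambda_k(\Gamma)-\Lambda^0_k=rB_k(\Gamma,\Gamma),\qquad r^2\|\Gamma\|_*^2=q(\Gamma,\Lambda^0)+r^2 .$$
The supremum in the lemma is therefore at most the norm of the bilinear form $\sum_k{\rm tr}\{\Xi_kB_k(X,Y)\}$ with respect to $\|\cdot\|_*$. We bound its two variance parameters.

Since $\|X\|_F\le u^{1/2}\|X\|_*$,
$$\sum_k\sup_{\|X\|_*\le1}\|B_k(X,Y)\|_F^2\le u\|Y\|_*^2. \tag{A4}$$

For the other side, put $G_k(V)=(\Lambda_k^0V-V\Lambda_k^0)/r$ for $V\in\mathbb R^{u\times u}$. The symmetry of $A_k$ gives
$$B_k(X,Y)=N_k(X)^{\rm T}Y+G_k(X^{\rm T}Y). \tag{A5}$$
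It follows that $\sum_k\|G_k(X^{\rm T}Y)\|_F^2\le4u\|X\|_*^2\|Y\|_*^2$.

The linear maps $G_k$ act on a space of dimension $u^2$. Let $\alpha_k={\rm tr}\{(\sum_lG_l^*G_l)^\dagger G_k^*G_k\}$, where $*$ and $\dagger$ denote the adjoint and the Moore–Penrose inverse. Then $\sum_k\alpha_k\le u^2$, and $\|G_k(V)\|_F^2\le\alpha_k\sum_l\|G_l(V)\|_F^2$ for all $V$. By (A5),
$$\sup_{\|Y\|_*\le1}\|B_k(X,Y)\|_F\le u^{1/2}\|N_k(X)\|_F+2(u\alpha_k)^{1/2}\|X\|_* .$$
Summing the squares gives
$$\sum_k\sup_{\|Y\|_*\le1}\|B_k(X,Y)\|_F^2\le u(1+2u)^2\|X\|_*^2\le9u^3\|X\|_*^2. \tag{A6}$$

Expand each $\Xi_k$ in an orthonormal basis of the symmetric matrices, which has at most $u^2$ members. In coordinates orthonormal for $\|\cdot\|_*$, the bilinear form becomes $\sum_i\xi_iM_i$. Here the $\xi_i$ are independent standard normal variables, and the $M_i$ are fixed matrices of order $pu$. By (A4) and (A6),
$$\sigma^2:=\max\Big(\Big\|\sum_iM_i^{\rm T}M_i\Big\|_{\rm op},\Big\|\sum_iM_iM_i^{\rm T}\Big\|_{\rm op}\Big)\le9u^5 .$$
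The bound $\mathrm E\|\sum_i\xi_iM_i\|_{\rm op}\le\{2\sigma^2\log(2pu)\}^{1/2}$ (Tropp, 2015, Theorem 4.1.1) completes the proof. $\square$

*Proof of Theorem 1.* Consider the part of $\mathcal P_u(\epsilon)$ in a ball with center $\Lambda^0$ and radius $r\ge\epsilon$. After a change of basis, each of its members lies in
$$\mathcal T=\{\Lambda\in\mathcal P_u(\epsilon):\|\Lambda-\Lambda^0\|\le r\}.$$
By (1) and Lemma A2, the Gaussian width $\mathrm E\sup_{\Lambda\in\mathcal T}\langle\Xi,\Lambda\rangle$ is at most $3Lr/2$.

Sudakov's inequality says that a set of Gaussian width $w$ is covered by $\exp(Cw^2/t^2)$ Euclidean balls of radius $t$ (Ledoux and Talagrand, 1991, Section 3.3). So $\mathcal T$ is covered by $\exp(CL^2/b^2)$ balls of radius $br$, for any $b>0$.

Start from the cover in Lemma A1. Apply this bound $O(u^2)$ times with $b=1/2$ to reach radius $\epsilon$, and once more with $b=\delta$. The theorem follows because $L^2\le Cu^5\log(2p)$. $\square$

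### A3. *Proof of Theorem 2*

The next lemma shows that a random perturbation can imitate any unknown short vector, uniformly in $\Gamma$. Its proof is the shift argument behind the dual Sudakov inequality.

LEMMA A3: Let $\Lambda^0,\Theta\in\mathbb S_u^m$, with $\|\Theta\|\le r$, and let $a>0$. With probability at least $\frac12e^{-L^2/(2a^2)}$,
$$|\langle ar\Xi/L-\Theta,\ \Lambda(\Gamma)-\Lambda^0\rangle|\le a\{q(\Gamma,\Lambda^0)+r^2\}\quad\text{for all }\Gamma. \tag{A7}$$

*Proof.* Let $\mathcal K$ be the set of values of $\Xi$ for which the supremum in Lemma A2 is at most $L$. It is symmetric, and it has probability at least $1/2$ by Markov's inequality. Put $z=L\Theta/(ar)$. Then (A7) is the event $\Xi-z\in\mathcal K$. By symmetry, its probability equals
$$e^{-\|z\|^2/2}\,\mathrm E\{1_{\mathcal K}(\Xi)\cosh\langle z,\Xi\rangle\}\ge\tfrac12e^{-L^2/(2a^2)}. \qquad\square$$

Thus $T(a)$ independent trials produce (A7) at least once, except with probability at most $\eta/(J+1)$.

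*Running time.* The members of $\mathcal L_{j+1}$ lie in $\mathcal P_u(r_j/4)$ and are more than $r_j/8$ apart. Theorem 1, with $\delta=1/4$, gives $|\mathcal L_{j+1}|\le(2p)^{Cu^7}$. This bound and the definition of $T(a)$ give the stated number of steps, including those used in pruning.

*Refinement.* Let $\Gamma_*$ attain the minimum in the theorem, and write $R_*=R(\Gamma_*)$ and $\Lambda_*=\Lambda(\Gamma_*)$. Let $j_*$ be the first index $j$ for which $j=J$ or $R_*>a_1r_j^2$. We show by induction that, for $j\le j_*$, the list $\mathcal L_j$ has a member within $r_j$ of $\Lambda_*$, except with probability at most $j\eta/(J+1)$. For $j=0$ this follows from $r_0\ge2\|A\|$.

Suppose that $\Lambda^0\in\mathcal L_j$ is such a member, with $j<j_*$, and write $r=r_j$. Choose the basis of $\Gamma_*$ so that $\|\Lambda_*-\Lambda^0\|\le r$. Consider a trial of Step 1 in which (A7) holds with $a=a_1$ and $\Theta=\Lambda_*-\Lambda^0$. By (1), its objective differs from $q(\Gamma,\Lambda_*)$ by a constant plus a term of absolute value at most
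$$2a_1\{q(\Gamma,\Lambda^0)+r^2\}\le4a_1q(\Gamma,\Lambda_*)+6a_1r^2 .$$
Compare its solution $\Gamma'$ with $\Gamma_*$, allowing for the tolerance $a_1r^2$. This gives
$$(1-4a_1)\,q(\Gamma',\Lambda_*)\le(1+4a_1)R_*+13a_1r^2 .$$
Since $R_*\le a_1r^2$, we obtain $q(\Gamma',\Lambda_*)\le15a_1r^2<r^2/16$. By (1), the profile of $\Gamma'$ is retained and lies within $r/4$ of $\Lambda_*$. After pruning, some member of $\mathcal L_{j+1}$ lies within $r/2=r_{j+1}$ of $\Lambda_*$.

*Fitting.* Now put $r=r_{j_*}$. The definitions of $j_*$ and $r_0$ give
$$R_*\le r^2\le256R_*+\zeta .$$
Take $\Lambda^0\in\mathcal L_{j_*}$ and a basis of $\Gamma_*$ with $\|\Lambda_*-\Lambda^0\|\le r$, so that $q(\Gamma_*,\Lambda^0)\le2r^2$. Set
$$\Theta=\{\nabla\phi(\Lambda_*)-\nabla\phi(\Lambda^0)\}/\beta,\qquad g(\Gamma)={\rm tr}(\Gamma^{\rm T}W\Gamma)+\langle\nabla\phi(\Lambda_*),\Lambda(\Gamma)\rangle .$$
Then $\|\Theta\|\le r$. Consider a trial of Step 3 in which (A7) holds with $a=a_2$. Up to a constant, its objective (3) is
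$$g(\Gamma)+\beta\langle a_2r\Xi/L-\Theta,\Lambda(\Gamma)-\Lambda^0\rangle+\beta a_2q(\Gamma,\Lambda^0).$$
This is at least $g(\Gamma)-\beta a_2r^2$ for every $\Gamma$, and at most $g(\Gamma_*)+5\beta a_2r^2$ at $\Gamma_*$. By the concavity of $\phi$, the solution $\Gamma'$ satisfies
$$F(\Gamma')-F(\Gamma_*)\le g(\Gamma')-g(\Gamma_*)\le7\beta a_2r^2\le\delta\beta(R_*+\zeta).$$
The output is at least as good as $\Gamma'$. We have used at most $J+1$ batches of trials, so the failure probability is at most $\eta$. $\square$

### A4. *Proof of Theorem 3*

Put $M=K^{-1}\sum_k\Delta_k^2$ and $\mathcal G=K^{-1}\sum_k{\rm ad}(\Delta_k)^2$. Expanding the squares gives
$$2R_\Delta={\rm vec}(P)^{\rm T}\mathcal G\,{\rm vec}(P),\qquad H_\Delta=R_\Delta+\|Q\bar\Delta P\|_F^2+{\rm tr}\{Q(M-\bar\Delta^2)\}. \tag{A8}$$
Each criterion varies by at most $3u$ as $\Gamma$ varies. We may therefore assume that $\rho\sqrt{\log p}\le1$.

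We use the following bound (Tropp, 2016, Theorem I). For independent centered random matrices $S_k$ of order $n\ge2$,
$$\Big(\mathrm E\Big\|\sum_kS_k\Big\|_{\rm op}^2\Big)^{1/2}\le C(\sigma^2\log n)^{1/2}+C\log n\,\Big(\mathrm E\max_k\|S_k\|_{\rm op}^2\Big)^{1/2},$$
where $\sigma^2$ is the larger of $\|\sum_k\mathrm ES_kS_k^{\rm T}\|_{\rm op}$ and $\|\sum_k\mathrm ES_k^{\rm T}S_k\|_{\rm op}$.

Apply it to $\widehat{\mathcal G}-\mathcal G$. Gaussian fourth moments give
$$\mathrm E(D_k')^2=(1+h^{-1})\Delta_k^2+h^{-1}{\rm tr}(\Delta_k)\Delta_k\preceq C(p/d)I .$$
For $D\succeq0$ we have ${\rm ad}(D)^2\preceq D^2\otimes I+I\otimes D^2$ and $\|{\rm ad}(D)\|_{\rm op}\le\|D\|_{\rm op}$. The independence of $D_k'$ and $D_k''$ therefore gives $\sigma^2\le C(p/d)^2/K=C\rho^2$.

Next, $\|D_k'\|_{\rm op}\le(\sqrt p+\sqrt h+t)^2/h$ except with probability $e^{-t^2/2}$, by the usual bound for Gaussian matrices. Hence the maximum term is at most $C(p+\log K)^2/(d^2K)$, and
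$$\big(\mathrm E\|\widehat{\mathcal G}-\mathcal G\|_{\rm op}^2\big)^{1/2}\le C\rho\sqrt{\log p}+C\log p\,\frac{(p+\log K)^2}{d^2K}\le C'\rho\sqrt{\log p}.$$
Since $p/d\ge1$, the same calculation applies to $\widehat M-M$ and $\widehat D-\bar\Delta$. So the quantity
$$e=\rho+\|\widehat{\mathcal G}-\mathcal G\|_{\rm op}+\|\widehat M-M\|_{\rm op}+\|\widehat D-\bar\Delta\|_{\rm op}+\|\widehat D-\bar\Delta\|_{\rm op}^2$$
has mean at most $C\rho\sqrt{\log p}$.

The tuple $(K^{-1/2}\Delta_k)_k$ is feasible in (4). Hence $\|\sum_j{\rm ad}(\widetilde A_j)^2-\mathcal G\|_{\rm op}\le2e$. By (A8), uniformly in $\Gamma$,
$$|\widetilde R-R_\Delta|\le ue,\qquad |\widetilde H+{\rm tr}(M-\bar\Delta^2)-H_\Delta|\le Cue .$$
Convexity gives $\|Q\bar\Delta P\|_F^2\le R_\Delta$, so the residual of $(\widetilde A,\widehat D)$ is at most $2R_\Delta+Cue$.

Apply Theorem 2 conditionally on the data, with $\beta=2$ and accuracy $\delta/4$. When the search succeeds, both asserted inequalities hold with remainder $Cue$. Failure contributes at most $3u\eta\le3u\rho$ to the expectation. $\square$

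### A5. *Proof of Theorem 4*

Let $\nu=\lceil C_0\max(p,d\sqrt K)\rceil$, with $C_0$ a large absolute constant. We construct random matrices with eigenvalues in $[1/2,2]$ with high probability. Halving them at the end changes only constants.

*The prior.* Draw $v$ uniformly from the sphere. Given $v$, independently for each $k$, let $s_k\sim\nu/\chi_\nu^2$. Let $V_k$ be an independent Wishart matrix on $v^\perp$, with $\nu-1$ degrees of freedom and scale $I/\nu$. Put
$$\Omega_k=V_k^{-1},\qquad a=1+\mathrm E({\rm tr}\,\Omega_k)/\nu,\qquad \Delta_k=as_kvv^{\rm T}+\Omega_k ,$$
where $\Omega_k$ acts on $v^\perp$. Let $\mathbb P_v$ be the law of one group's data given $v$.

*A reference law.* Let $\mathbb Q$ be the law of $d$ observations from $N(0,\Sigma)$, where $\Sigma^{-1}$ is Wishart on $\mathbb R^p$ with $\nu$ degrees of freedom and scale $I/\nu$. This law does not involve $v$.

Split the data into $y\in\mathbb R^d$, along $v$, and $Y\in\mathbb R^{d\times(p-1)}$, along $v^\perp$. The Wishart partition theorem (Muirhead, 1982, Theorem 3.2.10) describes $\mathbb Q$ as follows. The covariance of the rows of $Y$ is distributed as $\Omega_k$. Independently of it, the residual variance in the regression of $y$ on $Y$ is $s\sim\nu/\chi_\nu^2$, and the regression coefficient given $s$ is $N(0,sI/\nu)$.

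Thus $(s,Y)$ has the same law in both experiments. Given $(s,Y)$,
$$y\sim N(0,saI_d)\ \text{ under }\mathbb P_v,\qquad y\sim N\{0,s(I_d+YY^{\rm T}/\nu)\}\ \text{ under }\mathbb Q .$$
For $a,b\ge1$ we have $a/b-1-\log(a/b)\le(a-b)^2$. The choice of $a$ then gives
$${\rm KL}(\mathbb P_v,\mathbb Q)\le\frac{\mathrm E\|YY^{\rm T}-\mathrm EYY^{\rm T}\|_F^2}{2\nu^2}=\frac{d(d+1)\,\mathrm E\,{\rm tr}\,\Omega_k^2+d\,{\rm var}({\rm tr}\,\Omega_k)}{2\nu^2}.$$
The inverse Wishart moment formulas show that $\mathrm E\Omega_k=\nu I/(\nu-p-1)$, and that each entry has variance at most $C/\nu$. So $\mathrm E\,{\rm tr}\,\Omega_k^2$ and ${\rm var}({\rm tr}\,\Omega_k)$ are both at most $Cp$. The divergence for $K$ groups is then at most $CKd^2p/\nu^2\le Cp/C_0^2$.

Under the reference law the data are independent of $v$, and $|\hat v^{\rm T}v|>1/2$ has probability at most $2e^{-p/8}$. By the data processing inequality, its probability under the prior is at most
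$$\frac{Cp/C_0^2+\log2}{p/8-\log2}\le\frac14 .$$

*The margin.* Except with probability $CKe^{-c\nu}\le1/16$, all eigenvalues of all the $\Delta_k$ lie in $[1/2,2]$. For unit $z\perp v$, put
$$f(z)^2=K^{-1}\sum_k\min_\lambda\|(V_k-\lambda I)z\|^2 .$$
The minimizing $\lambda$ lies within $\|V_k-I\|_{\rm op}$ of 1. So $f$ is Lipschitz with constant $2(K^{-1}\sum_k\|V_k-I\|_{\rm op}^2)^{1/2}$. Since $\mathrm E\|V_k-I\|_{\rm op}^2\le Cp/\nu$, this constant is at most $C_1(p/\nu)^{1/2}$ except with probability $1/16$.

For fixed $z$, each summand is distributed as $\chi^2_{\nu-1}\chi^2_{p-2}/\nu^2$, with independent factors. It exceeds $p/(4\nu)$ except with probability $2e^{-cp}$. Hence $f(z)^2\ge p/(8\nu)$ except with probability $2^K(2e^{-cp})^{K/2}$. Take a union bound over a net of mesh $1/(6C_1)$, which has $e^{Cp}$ points. As $p$ and $K$ exceed a large constant, the union has probability at most $1/16$. Outside these three events, $f(z)^2\ge p/(36\nu)$ for all $z$.

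Finally, write a unit vector as $w=tv+(1-t^2)^{1/2}z$. Then
$$\min_\lambda\|(\Delta_k-\lambda I)w\|^2\ge(1-t^2)\min_\lambda\|(\Omega_k-\lambda I)z\|^2\ge\frac{1-t^2}{16}\min_\lambda\|(V_k-\lambda I)z\|^2 .$$
The last step uses $\Omega_k-\lambda I=\lambda\Omega_k(\lambda^{-1}I-V_k)$ at the minimizer $\lambda=z^{\rm T}\Omega_kz\ge1/2$. Thus $R_\Delta(w)\ge(1-t^2)p/(576\nu)$, and $p/\nu\ge c\min(1,\rho)$.

With probability at least $1/2$, the matrices have all the required properties and $|\hat v^{\rm T}v|\le1/2$. Conditioning on the matrices, some admissible choice of them has failure probability at least $1/2$. $\square$

### A6. *Proof of Proposition 3*

(a) Let $\mu$ be the median of $\chi_h^2/h$. For $w$ in a $1/2$-net of the sphere with at most $5^p$ points, put
$$S(w)=K^{-1}\sum_k{\rm sgn}(w^{\rm T}D_k'w-\mu)\,{\rm sgn}(w^{\rm T}D_k''w-\mu).$$
Reject if some $S(w)$ exceeds $3(p/K)^{1/2}$. Hoeffding's inequality bounds the size by $5^pe^{-9p/2}$.

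Under the alternative, condition on $v$ and the signs. Some net point has $(w^{\rm T}v)^2\ge3/4$. The density of $\log\chi_h^2$ is at least $ch^{1/2}$ within $h^{-1/2}$ of its median. So the two independent factors in each summand have a common mean of absolute value at least $c\min(1,d^{1/2}\theta)$. Hence
$$\mathrm ES(w)\ge c^2\min(1,d\theta^2)\ge6(p/K)^{1/2},$$
and Hoeffding's inequality applies again.

(b) Let $t=v^{\rm T}v'$, with $v'$ an independent copy of $v$. For one observation, the null inner product of the likelihood ratios for $(v,\varepsilon)$ and $(v',\varepsilon')$ is $(1-\theta^2\varepsilon\varepsilon't^2)^{-1/2}$. Its term of degree $i$ in $t$ is the contribution of the Hermite polynomials of degree $i$.

The projection of the full likelihood ratio onto polynomials of degree at most $\ell$ therefore has squared norm equal to the expectation of $\psi(t)^K$, truncated at degree $\ell$. Here
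$$\psi(t)=\tfrac12(1-\theta^2t^2)^{-d/2}+\tfrac12(1+\theta^2t^2)^{-d/2}.$$
For $d\ge2$, the coefficients of $\psi$ are nonnegative and bounded by those of $(1-d^2\theta^4t^4/4)^{-1}$. Also $\mathrm Et^{4j}\le(4j/p)^{2j}$. So the squared norm is at most
$$1+\sum_{1\le j\le\ell/4}\binom{K+j-1}{j}\Big(\frac{4j^2d^2\theta^4}{p^2}\Big)^j\le1+\sum_{j\ge1}\Big(\frac{6\ell\theta^4}{\rho^2}\Big)^j=1+o(1).$$
The Cauchy–Schwarz inequality finishes the proof. $\square$

## REFERENCES

Agterberg, J. (2026). Statistically and computationally optimal estimation and inference of common subspaces. arXiv:2606.06483.

Araki, H. and Yamagami, S. (1981). An inequality for Hilbert–Schmidt norm. *Communications in Mathematical Physics*, 81:89–96.

Ayral, T., Cancès, E., Faulstich, F. M., Lin, L., and Negre, A. (2026). A quadratic Grassmann manifold optimization problem arising from quantum embedding methods. arXiv:2603.17080.

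Bienstock, D. (2016). A note on polynomial solvability of the CDT problem. *SIAM Journal on Optimization*, 26:488–498.

Brandão, F. G. S. L. and Harrow, A. W. (2015). Estimating operator norms using covering nets. arXiv:1509.05065.

Cook, R. D. and Forzani, L. (2008). Covariance reducing models: An alternative to spectral modelling of covariance matrices. *Biometrika*, 95:799–812.

Cook, R. D., Forzani, L., and Su, Z. (2016). A note on fast envelope estimation. *Journal of Multivariate Analysis*, 150:42–54.

Cook, R. D. and Zhang, X. (2016). Algorithms for envelope estimation. *Journal of Computational and Graphical Statistics*, 25:284–300.

Flury, B. K. (1987). Two generalizations of the common principal component model. *Biometrika*, 74:59–69.

Garey, M. R. and Johnson, D. S. (1979). *Computers and Intractability*. Freeman.

Hastings, M. B. (2007). Random unitaries give quantum expanders. *Physical Review A*, 76:032315.

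He, H. and Kressner, D. (2024). Randomized joint diagonalization of symmetric matrices. *SIAM Journal on Matrix Analysis and Applications*, 45:661–684.

Hillar, C. J. and Lim, L.-H. (2013). Most tensor problems are NP-hard. *Journal of the ACM*, 60:45.

Khot, S. (2006). Ruling out PTAS for graph min-bisection, dense k-subgraph, and bipartite clique. *SIAM Journal on Computing*, 36:1025–1071.

Khot, S. and Naor, A. (2008). Linear equations modulo 2 and the $L_1$ diameter of convex bodies. *SIAM Journal on Computing*, 38:1448–1463.

Kunisky, D., Wein, A. S., and Bandeira, A. S. (2019). Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio. arXiv:1907.11636.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Ma, T., Shi, J., and Steurer, D. (2016). Polynomial-time tensor decompositions with sum-of-squares. In *57th IEEE Symposium on Foundations of Computer Science*, 438–446.

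Maehara, T. and Murota, K. (2011). Algorithm for error-controlled simultaneous block-diagonalization of matrices. *SIAM Journal on Matrix Analysis and Applications*, 32:605–620.

Motzkin, T. S. and Straus, E. G. (1965). Maxima for graphs and a new proof of a theorem of Turán. *Canadian Journal of Mathematics*, 17:533–540.

Muirhead, R. J. (1982). *Aspects of Multivariate Statistical Theory*. Wiley.

Tang, T., Khoo, Y., Lai, Z., and Lim, L.-H. (2026). Quadratic programming on the Stiefel, Grassmann, and flag manifolds in polynomial time. arXiv:2611.37748.

Tropp, J. A. (2015). An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 8:1–230.

Tropp, J. A. (2016). The expected norm of a sum of independent random matrices: An elementary approach. In *High Dimensional Probability VII*, 173–202. Birkhäuser.

Wang, W., Zhang, X., and Li, L. (2019). Common reducing subspace model and network alternation analysis. *Biometrics*, 75:1109–1120.
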